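# On Posterior Consistency, Normality and Coverage in Stochastic Differential Equations with High-Dimensional Random Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maitra and Bhattacharya (2015) proved consistency and asymptotic normality of the posterior of the population parameters for $n$ stochastic differential equations (SDEs) with one-dimensional Gaussian random effects. They left the high-dimensional case open.

We let the dimension $d$ of the random effects grow with $n$. Under an identifiability condition and mild conditions on the prior, the critical dimensions do not depend on the coefficients of the equations. The posterior of the mean and covariance matrix is consistent if and only if $d^2/n\to0$. In that range, its total variation distance from the nearest normal distribution has exact order $\min\{1,\sqrt{d^3/n}\}$, and tends to one if $d^3/n\to\infty$. Nevertheless, highest posterior density regions have asymptotically exact frequentist coverage throughout the range of consistency.

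## 1 Introduction

In a mixed effects model built from SDEs, each individual follows its own diffusion, whose coefficients are drawn from a common population; see Delattre (2020) for a review. We consider, for $i=1,\ldots,n$ and $t\in[0,T_i]$,
$$dX_i(t)=\{b_i(t,X_i(t))+B_i(t,X_i(t))\phi_i\}\,dt+\sigma_i(t,X_i(t))\,dW_i(t),\qquad X_i(0)=x^i.\tag{1.1}$$
The states have any finite dimension and are observed continuously. The coefficients are known, $\sigma_i$ is invertible, and the $W_i$ are independent Wiener processes. The random effects $\phi_i$ are iid $N_d(\mu,\Sigma)$ and independent of the $W_i$. The parameter is $\theta=(\mu,\Sigma)$, with true value $\theta_0$. Everything, including $d$, may change with $n$. Put $\Gamma_i=B_i^T(\sigma_i\sigma_i^T)^{-1}B_i$ and assume the following.

- **(H1)** For each value $\varphi$ of $\phi_i$, equation (1.1) has a non-exploding weak solution with a unique law $Q_{i,\varphi}$, under which $\int_0^{T_i}\operatorname{tr}\Gamma_i\,dt<\infty$ almost surely.

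By Girsanov's theorem, $dQ_{i,\varphi}/dQ_{i,0}=\exp(\varphi^TU_i-\varphi^TV_i\varphi/2)$, where
$$U_i=\int_0^{T_i}B_i^T(\sigma_i\sigma_i^T)^{-1}(dX_i-b_i\,dt),\qquad V_i=\int_0^{T_i}\Gamma_i\,dt.$$
When $V_i$ is invertible, the likelihood of individual $i$ is therefore proportional to the $N(\mu,\Sigma+V_i^{-1})$ density at $V_i^{-1}U_i$. Only the form is Gaussian, because $V_i$ depends on the path, and hence on $\phi_i$ and $W_i$. We refer to this dependence as *feedback*. In general there is no conjugate prior, and the log-likelihood is not concave.

Delattre, Genon-Catalot and Samson (2013) studied maximum likelihood in this model for fixed $d$. Maitra and Bhattacharya (2016) treated non-identical individuals. Große Ruse, Samson and Ditlevsen (2017) and Delattre and Masuda (2025) consider richer models, again of fixed dimension. Maitra and Bhattacharya (2015) developed the Bayesian theory for $d=1$, and closed by posing the problem of high dimensions.

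General results on posterior normality do not settle that problem. For a $p$-dimensional parameter, the conditions of Ghosal (2000) and Spokoiny (2013) were improved to $p^2/n\to0$ by Katsevich (2023a), for generalized linear and multinomial models. Katsevich (2023b) showed by examples that this is in general necessary for the Laplace approximation. Here $p\asymp d^2$, so such bounds would require $d^4/n\to0$. Even for directly observed Gaussian vectors, Sarkar, Khare, Ghosh and Wand (2023) require $d^5/n\to0$. The scale $d^3\asymp n$ is known from the comparison of Wishart and Gaussian matrices (Jiang and Li, 2015; Bubeck, Ding, Eldan and Rácz, 2016), where the densities are explicit. Beyond the range of normal approximation, Katsevich and Katsevich (2026) expand Laplace integrals. Our question in that range is frequentist coverage.

We prove the following, with arbitrary feedback and non-identical individuals.

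| Growth of $d$ | Behaviour of the posterior |
|---|---|
| $d^3/n\to0$ | Consistent and asymptotically normal, with error of exact order $\sqrt{d^3/n}$. Highest posterior density (HPD) regions have exact limiting coverage. |
| $d^3/n\to\infty$, $d^2/n\to0$ | Consistent at the optimal rate, but asymptotically singular to **every** normal distribution. HPD regions **still** have exact limiting coverage. |
| $d^2/n\not\to0$ | Inconsistent. |

The negative statements hold for every model satisfying our conditions. Section 2 treats consistency, Section 3 normality, Section 4 its failure and Section 5 coverage. Section 6 discusses the results. The supplement verifies the conditions for two classes of equations and for normal–inverse Wishart priors.

It is convenient to use the affine coordinate
$$H=\begin{pmatrix}\Lambda-I&a\\a^T&0\end{pmatrix},\qquad a=\Sigma_0^{-1/2}(\mu-\mu_0),\quad\Lambda=\Sigma_0^{-1/2}\Sigma\,\Sigma_0^{-1/2}.$$
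It lies in the space $\mathbb S$ of symmetric matrices of order $d+1$ with last diagonal entry zero, which has dimension $p=d(d+3)/2$. The truth is $H=0$. For matrices, operators and multilinear forms, $\|\cdot\|$ is the Hilbert–Schmidt norm and $\|\cdot\|_{op}$ the operator norm. Let $\mathcal B(r)=\{H\in\mathbb S:\|H\|\le r\}$.

Let $P_{i,H}$ be the law of $X_i$. Put $\ell_i(H)=\log(dP_{i,H}/dP_{i,0})$ and $\ell=\sum_i\ell_i$. A prior $\Pi$ with density $\pi$ on a parameter set $\Omega$ gives the posterior
$$\Pi_n(dH)\propto e^{\ell(H)}\pi(H)\,dH.$$
We make two more assumptions, with constants $0<\kappa\le1/16$ and $K<\infty$ that do not depend on $n$.

- **(H2)** $\Omega\supset\mathcal B(\kappa)$, and the Hellinger affinities $\rho_i(H)=\int(dP_{i,H}\,dP_{i,0})^{1/2}$ satisfy $\prod_i\rho_i(H)\le(1+\|H\|^2)^{-\kappa n}$ on $\Omega$.
- **(H3)** On $\mathcal B(\kappa)$, $\log\pi$ is $C^3$, its gradient has norm at most $Kd^{3/2}$, and its second and third derivatives have operator norms at most $Kd$. On $\Omega$,
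$$\pi(H)\le\pi(0)(\det\Lambda)^{(d+2)/2}(2+\|H\|)^{Kd^2}.$$

Condition (H2) is a quantitative form of identifiability. The posterior is *consistent* if $\Pi_n(\|H\|>r)\to0$ in probability for every $r>0$. This is the same as recovering the random effects distribution in total variation (TV).

Throughout,
$$\epsilon=d/\sqrt n,\qquad\delta=\sqrt{d^3/n}.$$
The symbols $P$ and $E$ refer to $\theta_0$. Constants $c,C,\epsilon_0>0$ depend only on $\kappa$ and $K$, and $C_q$ may also depend on $q$. For a random vector or matrix, $\|\cdot\|_{L^q}$ is the $L^q$ norm of its Hilbert–Schmidt norm.

## 2 Consistency of the Bayesian posterior in growing dimension

### 2.1 Form of the likelihood

Put $\psi_i=\Sigma_0^{-1/2}(\phi_i-\mu_0)$ and $\tilde V_i=\Sigma_0^{1/2}V_i\Sigma_0^{1/2}$. Under $P$, the law of $\psi_i$ given $X_i$ is $N(\xi_i,I-A_i^\circ)$, where
$$\xi_i=(I+\tilde V_i)^{-1}\Sigma_0^{1/2}(U_i-V_i\mu_0),\qquad A_i^\circ=I-(I+\tilde V_i)^{-1}.$$
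Let $z_i=(\xi_i^T,1)^T$ and $A_i=\operatorname{diag}(A_i^\circ,0)$, so that $0\preceq A_i\preceq I$. Then
$$\ell_i(H)=-\tfrac12\log\det(I+A_iH)+\tfrac12z_i^TH(I+A_iH)^{-1}z_i.\tag{2.1}$$
For invertible $V_i$, this is the log-ratio of the $N(a,(A_i^\circ)^{-1}+\Lambda-I)$ and $N(0,(A_i^\circ)^{-1})$ densities at $(A_i^\circ)^{-1}\xi_i$. The general case follows by continuity.

Also $e^{\ell_i(H)}=E\{g_H(\psi_i)\mid X_i\}$, where $g_H$ is the density of $N(a,\Lambda)$ relative to $N(0,I)$. With $D=\Lambda-I$,
$$Eg_H^2=\frac{e^{a^T(I-D)^{-1}a}}{\det(I-D^2)^{1/2}},\qquad Eg_H^{-1}=\frac{\det(I+D)\,e^{a^T(I+2D)^{-1}a}}{\det(I+2D)^{1/2}}.$$
Jensen's inequality therefore gives
$$Ee^{2\ell(H)}\le e^{Cn\|H\|^2},\qquad Ee^{-\ell(H)}\le e^{Cn\|H\|^2}\qquad(\|H\|\le1/4).\tag{2.2}$$

The vector $z_i$ is the conditional expectation of $(\psi_i^T,1)^T$. The score $S_i=\nabla\ell_i(0)$ is the conditional expectation of the score of $\psi_i$. Hence $ES_i=0$ and, for fixed matrices $G$ and $q\ge1$,
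$$Ez_iz_i^T\preceq I,\qquad\|Gz_i\|_{L^q}\le C_q\|G\|,\qquad\|\langle S_i,G\rangle\|_{L^q}\le Cq\|G\|.\tag{2.3}$$

Put $\mathcal J_i=-\nabla^2\ell_i(0)$. Near zero, $H\mapsto g_H$ is smooth into $L^2$. Consequently $E\mathcal J_i=\operatorname{Cov}(S_i)\preceq I/2$, and
$$\rho_i(tG)=1-t^2E\langle S_i,G\rangle^2/8+o(t^2).$$
Letting $t\to0$ in (H2), the average Fisher information $\mathcal I=n^{-1}\sum_iE\mathcal J_i$ satisfies
$$8\kappa I\preceq\mathcal I\preceq I/2.\tag{2.4}$$

### 2.2 Verification of posterior consistency

Let $r_0=\min(\epsilon,\kappa)$. Apply Jensen's inequality, (2.2) and Markov's inequality to the reciprocal of the prior average of $e^\ell$ over $\mathcal B(r_0)$. With probability at least $1-e^{-x}$,
$$\int e^\ell d\Pi\ge\Pi(\mathcal B(r_0))\,e^{-Cd^2-x}.\tag{2.5}$$
By (H3), $\pi/\pi(0)$ lies between $e^{-Kd^2}$ and $e^{Kd^2}$ on this ball.

Suppose now that $\epsilon\le\epsilon_0$ and $6\epsilon\le r\le1$. We bound the numerator by summing square roots of prior masses, as in Walker (2004). Let $\mathcal N(H',s)$ be the ball of radius $s$ in the coordinates obtained by putting $\theta'$ in place of $\theta_0$. Its volume is $J(H')\operatorname{vol}\mathcal B(s)$, where $J(H')=(\det\Lambda')^{(d+2)/2}$.

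If $\mathcal N(H',\epsilon)$ and $\mathcal N(H'',\epsilon)$ meet, then $\Lambda''\preceq\frac{1+\epsilon}{1-\epsilon}\Lambda'$, so that $H''\in\mathcal N(H',3\epsilon)$. Take a maximal family of points $H_j\in\Omega\setminus\mathcal B(r)$ with the $\mathcal N(H_j,\epsilon)$ disjoint. Partition $\Omega\setminus\mathcal B(r)$ into cells $\mathcal C_j\subset\mathcal N(H_j,3\epsilon)$.

Let $L_j$ be the prior average of $e^{\ell(H)-\ell(H_j)}$ over $\mathcal C_j$. Inequality (2.2) uses only (H1), so it applies with centre $H_j$ and gives $E\{e^{\ell(H_j)}L_j^2\}\le e^{Cd^2}$. By two applications of the Cauchy–Schwarz inequality and (H2),
$$E\{e^{\ell(H_j)}L_j\}^{1/2}\le\{Ee^{\ell(H_j)/2}\}^{1/2}\,[E\{e^{\ell(H_j)}L_j^2\}]^{1/4}\le e^{Cd^2}(1+\|H_j\|^2)^{-\kappa n/2},$$
where the left side is the expectation of the square root.

On $\mathcal N(H_j,3\epsilon)$ we have $\|H-H_j\|\le3\epsilon(1+\|H_j\|)\le\|H_j\|$ and $J(H)\le e^{Cd^2}J(H_j)$. With $v=\operatorname{vol}\mathcal B(\epsilon)$, condition (H3) gives
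$$\Pi(\mathcal C_j)\le e^{Cd^2}\pi(0)\,v\,J(H_j)^2(1+\|H_j\|^2)^{Cd^2}.$$
Since $Cd^2\le\kappa n/4$ for small $\epsilon_0$,
$$\begin{aligned}E\Big[\Big(\int_{\|H\|>r}e^\ell d\Pi\Big)^{1/2}\Big]&\le e^{Cd^2}\{\pi(0)/v\}^{1/2}\sum_jvJ(H_j)(1+\|H_j\|^2)^{-\kappa n/4}\\&\le e^{Cd^2}\{\pi(0)/v\}^{1/2}(1+r^2)^{-\kappa n/8}\int_{\mathbb S}(1+\|H\|^2)^{-\kappa n/32}dH.\end{aligned}$$
The second line uses disjointness, together with $1+\|H\|^2\le(1+\|H_j\|^2)^4$ on $\mathcal N(H_j,\epsilon)$. The last integral is a beta integral, at most $(C/n)^{p/2}\le e^{Cd^2}v$. A probability is at most its square root, so (2.5) yields
$$E\Pi_n(\|H\|>r)\le e^{-x}+\exp(Cd^2+x/2-\kappa nr^2/16).$$
We take $x=\kappa nr^2/32$.

For the converse, let $n$ and $d$ be arbitrary and $0<\eta<1$. Then
$$E\int_{\mathcal B(\eta r_0)}e^\ell d\Pi=\Pi(\mathcal B(\eta r_0))\le\eta^pe^{2Kd^2}\Pi(\mathcal B(r_0)).$$
Using (2.5) with $x=d^2$ gives $E\Pi_n(\mathcal B(\eta r_0))\le e^{-d^2}+\eta^pe^{Cd^2}$. Since $p\ge d^2/2$, a small constant $\eta$ proves the second bound below.

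**Theorem 1.** *Assume (H1)–(H3). If $\epsilon\le\epsilon_0$ and $C\epsilon\le r\le1$, then*
$$E\Pi_n(\|H\|>r)\le2e^{-cnr^2}.$$
*For all $n$ and $d$,*
$$E\Pi_n\big(\|H\|\le c\min(1,\epsilon)\big)\le2e^{-d^2}.$$
*In particular, the posterior is consistent if and only if $d^2/n\to0$.*

## 3 Asymptotic normality of the Bayesian posterior

### 3.1 A general inequality

We use the following result. Its local use for posterior distributions is due to Kasprzak, Giordano and Broderick (2022) and Katsevich (2023a). Here $\mathcal W_2$ is the quadratic Wasserstein distance and KL the Kullback–Leibler divergence.

**Theorem 2** (Bakry and Émery, 1985; Otto and Villani, 2000). *Let $\nu,\nu'$ be positive $C^2$ probability densities on a closed ball, with $-\nabla^2\log\nu\succeq\lambda I$ and $\lambda>0$. Then*
$$\frac\lambda2\mathcal W_2^2(\nu',\nu)\le\mathrm{KL}(\nu'\|\nu)\le\frac1{2\lambda}\int|\nabla\log(\nu'/\nu)|^2\,d\nu'.$$

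Put $S=\sum_iS_i$, $\hat H=(n\mathcal I)^{-1}S$ and $\gamma_n=N(\hat H,(n\mathcal I)^{-1})$. The posterior density is proportional to $e^R$ times that of $\gamma_n$, where
$$R(H)=\ell(H)-\langle S,H\rangle+\tfrac n2\langle H,\mathcal IH\rangle+\log\{\pi(H)/\pi(0)\}.$$
The task is to bound $\nabla R$ at a point drawn from $\gamma_n$. In the rest of this section $\epsilon\le\epsilon_0$.

### 3.2 Regularity of the likelihood

Write $\|Y\|_{(4)}=\|YY^T\|^{1/2}$ for the Schatten 4-norm. Independent centred random matrices satisfy
$$E\Big\|\sum_kY_k\Big\|_{(4)}^4\le\sum_kE\|Y_k\|_{(4)}^4+\Big\|\sum_kEY_kY_k^T\Big\|^2+2\Big\|\sum_kEY_k^TY_k\Big\|^2.\tag{3.1}$$
To see this, expand the trace. Only terms in which every index is repeated survive, and the crossing terms obey $\operatorname{tr}(Y_kY_l^T)^2\le\operatorname{tr}(Y_k^TY_kY_l^TY_l)$.

Let $\Xi=n^{-1}\sum_iz_iz_i^T$, $\mathcal J=n^{-1}\sum_i\mathcal J_i$ and $\tilde{\mathcal J}_i=\mathcal J_i-E\mathcal J_i$. By (2.1),
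$$\mathcal J_i[G,G']=(Gz_i)^TA_iG'z_i-\tfrac12\operatorname{tr}(A_iGA_iG').$$
Thus $\|\mathcal J_iG\|\le|z_i||Gz_i|+\|G\|$. By (2.3), for fixed $G$,
$$\|\tilde{\mathcal J}_iG\|_{L^q}\le C_q\sqrt d\,\|G\|,\qquad E\|\tilde{\mathcal J}_i\|_{op}^q\le C_qd^q.\tag{3.2}$$
In particular $E\tilde{\mathcal J}_i^2\preceq CdI$, so that
$$E\|\mathcal J-\mathcal I\|^2\le C\delta^2.\tag{3.3}$$
Inequality (3.1) gives $E\|\mathcal J-\mathcal I\|_{op}^4\le C(pd^4/n^3+pd^2/n^2)\le C\epsilon^4$. Also $E\|\Xi-E\Xi\|^2\le C\epsilon^2$. Hence the event
$$\mathcal E=\{\|\Xi\|_{op}\le2,\ \|\mathcal J-\mathcal I\|_{op}\le\kappa\}$$
has probability at least $1-C\epsilon^2$.

For $\|H\|_{op}<1$, formula (2.1) expands as
$$\ell_i(H)=\frac12\sum_{k\ge1}(-1)^{k-1}\Big\{z_i^TH(A_iH)^{k-1}z_i-\frac1k\operatorname{tr}(A_iH)^k\Big\}.\tag{3.4}$$
Let $\ell^{\ge4}$ be the part of $\ell$ with $k\ge4$. Let $N(H)$ be the matrix with columns $A_iHz_i$, $i=1,\ldots,n$.

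**Lemma 1.** *On $\mathcal E$, for $\|H\|\le1/2$:*

(a) $\|\nabla^2\ell(H)-\nabla^2\ell(0)\|_{op}\le Cn\|H\|$;

(b) $\|\nabla^2\ell(H)-\nabla^2\ell(0)\|\le Cn\sqrt d\|H\|$ *and* $\|\nabla^3\ell(H)-\nabla^3\ell(0)\|\le Cnd^{3/2}\|H\|$;

(c) $\|\nabla\ell(H)-S+n\mathcal JH\|\le\|N(H)\|_{(4)}^2+Cn\|H\|_{op}\|H\|$;

(d) $|\ell^{\ge4}(H)|\le Cnd\|H\|_{op}^4$ *and* $|\langle\nabla\ell^{\ge4}(H),G\rangle|\le Cnd\|H\|_{op}^3\|G\|_{op}$.

*Proof.* On $\mathcal E$, for any matrix $G$ and any tensors $x_i$,
$$\frac1n\sum_i|Gz_i|^2\le2\|G\|^2,\qquad\Big\|\frac1n\sum_ix_i\otimes z_i\Big\|^2\le\frac2n\sum_i\|x_i\|^2.\tag{3.5}$$
The derivatives of the $k$th term of $\ell/n$ are sums of the forms
$$\frac1n\sum_iz_i^TG_1A_i\cdots A_iG_kz_i,\qquad\frac1n\sum_i\operatorname{tr}(A_iG_1\cdots A_iG_k).$$
The number of summands is polynomial in $k$, so the bounds below can be summed over $k$. For $k\ge2$, both forms are at most $2\prod_j\|G_j\|$, and at most $Cd\prod_j\|G_j\|_{op}$. This proves (a) and (d).

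For (b), let $k\ge3$. Fix all but two arguments, and let $m$ be the product of the norms of the fixed ones. In the free arguments, the first form is represented by $n^{-1}\sum_iM_{0i}z_i\otimes M_{1i}\otimes M_{2i}z_i$. The $M$'s are products of $A_i$ and fixed arguments, and $M_{1i}$ has rank at most $d$. We claim that this tensor has norm at most $C\sqrt d\,m$.

If $G_1$ and $G_k$ are both fixed, use the first inequality in (3.5) and $\|M_{1i}\|\le\sqrt d\|M_{1i}\|_{op}$. Otherwise we may suppose that $G_k$ is free, so that $M_{2i}=I$. Use the second inequality with $x_i=M_{0i}z_i\otimes M_{1i}$. Either $G_1$ is fixed, or $M_{0i}=I$ and $\|M_{1i}\|\le m$. In both cases $n^{-1}\sum_i\|x_i\|^2\le Cdm^2$, which proves the claim.

The trace form is an average of tensor products of two matrices, one of which contains a fixed argument, so it obeys the same bound. This gives the first half of (b). Letting one fixed argument run through an orthonormal basis of $\mathbb S$ costs a factor $\sqrt p$ and gives the second half.

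For (c), the gradient of the $k$th term of $\ell/n$ is built from averages of $(A_iH)^{k-1}A_i$ and of
$$(A_iH)^jz_i\,\{(A_iH)^{k-1-j}z_i\}^T,\qquad0\le j\le k-1.$$
For $k\ge3$, (3.5) bounds each average by $C2^{-k}\|H\|_{op}\|H\|$, except when $k=3$ and $j=1$. That average is $N(H)N(H)^T/n$. ∎

### 3.3 Verification of posterior normality

Feedback enters through $N(H)$, since $A_i$ may align the vectors $A_iHz_i$ with one another. The direct bound $\|N(H)\|_{(4)}^2\le2n\|H\|^2$ would lead to the condition $d^4/n\to0$. We gain a factor $\sqrt d$ at the random points that matter, although these points depend on the data.

Let $Z_1,\ldots,Z_n$ be iid $N(0,\mathcal I^{-1})$, independent of the data, and let $Z$ be their average. For fixed $t\in[0,3]$, put
$$H_t=\hat H+tZ=\frac1n\sum_kw_k,\qquad w_k=\mathcal I^{-1}S_k+tZ_k.$$
Given the data, $H_1\sim\gamma_n$. The triples $(z_k,A_k,w_k)$ are independent, $Ew_k=0$, and $\|\langle w_k,G\rangle\|_{L^q}\le Cq\|G\|$.

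For a set $\mathcal K$ of indices, write $H^{\mathcal K}=n^{-1}\sum_{k\in\mathcal K}w_k$. Bernstein's inequality, with a $1/4$-net of the unit sphere for the last bound, gives
$$\begin{gathered}\|w_k\|_{L^q}\le C_qd,\qquad\|\langle H^{\mathcal K},G\rangle\|_{L^q}\le C_q\|G\|/\sqrt n,\\\|H^{\mathcal K}\|_{L^q}\le C_q\epsilon,\qquad E\|H^{\mathcal K}\|_{op}^q\le C_q(d/n)^{q/2}.\end{gathered}\tag{3.6}$$

**Lemma 2.** $\|n(\mathcal J-\mathcal I)H_t\|_{L^2}\le Cd^{3/2}$ *and* $E\|N(H_t)\|_{(4)}^4\le Cd^3$.

*Proof.* The first quantity is $n^{-1}\sum_{i,k}\tilde{\mathcal J}_iw_k$. Terms with $i\ne k$ are orthogonal unless they have the same unordered pair of indices. Each has $L^2$ norm at most $Cd^{3/2}$, so together they contribute at most $Cd^{3/2}$. For $i=k$, (3.2) gives
$$\|E\tilde{\mathcal J}_iw_i\|=\sup_{\|G\|=1}E\langle\tilde{\mathcal J}_iG,w_i\rangle\le Cd^{3/2}.$$
The centred diagonal terms contribute at most $Cd^2/\sqrt n\le Cd^{3/2}$.

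The $i$th column of $N(H_t)$ is $n^{-1}\sum_kA_iw_kz_i$. The matrix formed by the terms $k=i$ has squared norm at most $n^{-2}\sum_i\|w_i\|^2|z_i|^2$. This has $L^2$ norm at most $Cd^3/n\le Cd^{3/2}$, as required.

For the other terms we use the standard decoupling by a random partition (see de la Peña and Giné, 1999). Let $N_{\mathcal K}$ be $N$ with the columns outside $\mathcal K$ set to zero. The terms $k\ne i$ sum to four times the average of $N_{\mathcal K}(H^{\mathcal K^c})$ over all subsets $\mathcal K$. By convexity, it suffices to treat one $\mathcal K$.

Let $E'$ denote expectation given the individuals in $\mathcal K$. Apply (3.1) to $Y_k=N_{\mathcal K}(w_k)/n$, $k\notin\mathcal K$. For a unit vector $u$,
$$\sum_kE'|Y_k^Tu|^2=\frac1{n^2}\sum_k\sum_{i\in\mathcal K}E'(u^TA_iw_kz_i)^2\le C\operatorname{tr}\Xi.$$
Hence $\|\sum_kE'Y_kY_k^T\|^2\le Cd(\operatorname{tr}\Xi)^2$. For $y\in\mathbb R^n$, with $e_m$ the coordinate vectors,
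$$\sum_kE'|Y_ky|^2\le\frac Cn\sum_m\Big\|\sum_{i\in\mathcal K}y_iA_ie_mz_i^T\Big\|^2=\frac Cn\sum_{i,j\in\mathcal K}y_iy_j\operatorname{tr}(A_iA_j)\,z_i^Tz_j.$$
The Hilbert–Schmidt norm is monotone on positive semidefinite matrices, so $\|\sum_kE'Y_k^TY_k\|^2\le Cd^2\|\Xi\|^2$.

Both bounds have expectation at most $Cd^3$, because $E(\operatorname{tr}\Xi)^2\le Cd^2$ and $E\|\Xi\|^2\le Cd$. Finally, $\|Y_k\|^2\le n^{-2}\sum_{i\in\mathcal K}|w_kz_i|^2$ has $L^2$ norm at most $Cd^2/n$. Thus $\sum_kE\|Y_k\|_{(4)}^4\le Cd^4/n\le Cd^3$. ∎

By Lemma 1(a), (2.4) and (H3), we can fix a ball $\mathcal B=\mathcal B(r_1)$, with constant $r_1\le\kappa$, on which the following holds. On $\mathcal E$, the negative Hessians of $\ell$ and of $\ell+\log\pi$ lie between $\kappa nI$ and $CnI$. Lemmas 1(c) and 2, (3.6) and (H3) give
$$E\big[\|\nabla R(H_t)\|^2\,\mathbf 1_{\mathcal E}\mathbf 1\{H_t\in\mathcal B\}\big]\le Cd^3.\tag{3.7}$$

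By (3.6), $E\gamma_n(\mathcal B^c)\le C\epsilon^2$. So $\mathcal E'=\mathcal E\cap\{\gamma_n(\mathcal B)\ge1/2\}$ has probability at least $1-C\epsilon^2$. Apply Theorem 2 to the normalized restrictions $\Pi_n^{\mathcal B}$ and $\gamma_n^{\mathcal B}$:
$$E[\mathbf 1_{\mathcal E'}\mathrm{KL}(\gamma_n^{\mathcal B}\|\Pi_n^{\mathcal B})]\le C\delta^2,\qquad E[\mathbf 1_{\mathcal E'}\mathcal W_2^2(\gamma_n^{\mathcal B},\Pi_n^{\mathcal B})]\le Cd^3/n^2.$$
Pinsker's inequality and Theorem 1 now give $E\,\mathrm{TV}(\Pi_n,\gamma_n)\le C\delta$. This bound is trivial when $\epsilon>\epsilon_0$.

Suppose that $\epsilon\to0$. By the Wasserstein bound, on an extended probability space there is a variable $H^*$, with law $\Pi_n$ given the data, such that
$$\|H^*-H_1\|=O_P(d^{3/2}/n).\tag{3.8}$$
With (3.6), this gives $\|H^*\|=O_P(\epsilon)$ and $\|H^*\|_{op}=O_P(\sqrt{d/n})$.

Let $\tilde H$ maximize $\ell$ over $\mathcal B$. Strong concavity and (3.7) with $t=0$ give $\|\tilde H-\hat H\|=O_P(d^{3/2}/n)$. So $\tilde H$ is the consistent root of the likelihood equation. By Lemma 1(b) and (3.3), $\|n^{-1}\nabla^2\ell(\tilde H)+\mathcal I\|=O_P(\delta)$. The formula for the divergence between two normal laws then allows us to replace $\hat H$ and $n\mathcal I$ by $\tilde H$ and the observed information, at a cost $O_P(\delta)$ in total variation.

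**Theorem 3.** *Assume (H1)–(H3). For all $n$ and $d$,*
$$E\,\mathrm{TV}(\Pi_n,\gamma_n)\le C\sqrt{d^3/n}.$$
*If $d^3/n\to0$, then also*
$$\mathrm{TV}\big(\Pi_n,N(\tilde H,\{-\nabla^2\ell(\tilde H)\}^{-1})\big)=O_P(\sqrt{d^3/n}).$$
*If only $d^2/n\to0$, the posterior contracts at rate $d/\sqrt n$ in Hilbert–Schmidt norm and at rate $\sqrt{d/n}$ in operator norm.*

These two contraction rates are the usual minimax rates for directly observed $\phi_i$.

## 4 Failure of asymptotic normality

### 4.1 A general criterion

Katsevich (2023b) relates the error of the Laplace approximation, when it is small, to the third derivative of the log-density. We need a lower bound that covers all normal laws and can approach one. The proof combines the box inequality (Gowers, 2007) with the Gaussian rotation of Maurey and Pisier (Pisier, 1986).

**Theorem 4.** *Let $\nu$ be a probability density on $\mathbb R^p$, and let $\mathcal T$ be a symmetric trilinear form with $\tau=\|\mathcal T\|>0$. Suppose that $f=\log\nu$ is $C^3$ on $\{|x|\le2\varrho\}$, where it satisfies*
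$$\nabla^2f\succeq-C_0I,\qquad\|\nabla^3f-\mathcal T\|\le\eta\tau.$$
*Suppose also that $\nu(|x|>\varrho)\le\eta$ and $\sqrt p\le\eta\varrho$. Let $m(\nu)$ be the infimum of $\mathrm{TV}(\nu,\gamma)$ over all normal laws $\gamma$.*

(i) *There are $\eta_0,c_0>0$, depending only on $C_0\ge0$, such that $\eta\le\eta_0$ implies $m(\nu)\ge c_0\min(1,\tau)$.*

(ii) *For fixed $C_0$, if $\eta\to0$ and $\tau\to\infty$, then $m(\nu)\to1$, uniformly in $p$.*

*Proof.* Fix $\omega\in(0,1)$, and suppose that $\mathrm{TV}(\nu,\gamma)\le1-\omega$ and $\eta\le\omega/4$. In this proof $C$ is an absolute constant.

*Step 1: $\gamma$ is not too narrow.* For $|x|\le\varrho$, a unit vector $u$ and $0\le t\le1$, the Hessian bound gives
$$\nu(x)\le e^{C_0/2}\{\nu(x+tu)+\nu(x-tu)\}/2.$$
Integrating over $t$ shows that $\nu$, restricted to $\{|x|\le\varrho\}$, has marginal density at most $e^{C_0/2}$ in every direction.

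Let $s_u^2$ be the variance of $\gamma$ along $u$. A slab of half-width $2s_u/\sqrt\omega$ has $\gamma$-probability at least $1-\omega/4$. Hence $\omega\le\omega/2+4e^{C_0/2}s_u/\sqrt\omega$. It follows that $\operatorname{Cov}(\gamma)\succeq s^2I$, with $s=e^{-C_0/2}\omega^{3/2}/8$.

*Step 2: third differences of $f$ are rarely small.* Take independent normal vectors $y$ and $y_j^0,y_j^1\sim N(0,s^2I/3)$, $j=1,2,3$, such that each of the eight corners
$$x_e=y+y_1^{e_1}+y_2^{e_2}+y_3^{e_3},\qquad e\in\{0,1\}^3,$$
has law $\gamma$. Put $\mathsf DF=-\sum_e(-1)^{e_1+e_2+e_3}F(x_e)$. This difference annihilates quadratic functions, including $\log\gamma$. Applied to $\mathcal T[x,x,x]/6$, it gives
$$\mathcal T_*=\mathcal T[y_1^1-y_1^0,\;y_2^1-y_2^0,\;y_3^1-y_3^0].$$
This is a cubic Gaussian polynomial with $L^2$ norm $(2/3)^{3/2}s^3\tau$. Carbery and Wright (2001) show that any such polynomial $q$ satisfies $\Pr(|q|\le u\|q\|_{L^2})\le Cu^{1/3}$.

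Let $y_j(t)=y_j^0\cos t+y_j^1\sin t$, and $x(\mathbf t)=y+\sum_jy_j(t_j)$ for $\mathbf t\in[0,\pi/2]^3$. Outside an event of probability $C\eta^2$, all $|y_j^e|\le\varrho/9$. If moreover $|x_{000}|\le\varrho$, then $|x(\mathbf t)|\le2\varrho$ for all $\mathbf t$, and
$$\mathsf Df-\mathcal T_*=\int\{\nabla^3f(x(\mathbf t))-\mathcal T\}[\dot y_1(t_1),\dot y_2(t_2),\dot y_3(t_3)]\,d\mathbf t.$$
For fixed $\mathbf t$, the three velocities are $N(0,s^2I/3)$ vectors, independent of one another and of $x(\mathbf t)$. On the event just described, the right side therefore has $L^1$ norm at most $Cs^3\eta\tau$. Thus, for $u>0$,
$$\Pr\big(\max_e|x_e|\le\varrho,\ |\mathsf Df|\le us^3\tau\big)\le C(u^{1/3}+\eta/u+\eta^2).\tag{4.1}$$

*Step 3: comparison.* Suppose that $|\log(\nu/\gamma)|\le L$ on a set $F\subset\{|x|\le\varrho\}$ with $\gamma(F)\ge\omega/2$. Apply the Cauchy–Schwarz inequality once for each $j$, conditionally on $y$, and then Jensen's inequality. This shows that all eight corners lie in $F$ with probability at least $(\omega/2)^8$. On that event $|\mathsf Df|\le8L$.

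Choose $u=u(\omega)$, and then $\eta_0(\omega)\le\omega/4$, so that the right side of (4.1) is below $(\omega/2)^8$ for $\eta\le\eta_0(\omega)$. We obtain
$$8L>us^3\tau.\tag{4.2}$$

For (ii), take $L=\log(8/\omega)$ and $F=\{|x|\le\varrho,\ |\log(\nu/\gamma)|\le L\}$. Then
$$\omega\le\int\min(\nu,\gamma)\le\gamma(F)+2e^{-L}+\eta,$$
so $\gamma(F)\ge\omega/2$. Inequality (4.2) is impossible for large $\tau$.

For (i), suppose that $\mathrm{TV}(\nu,\gamma)\le t\le1/128$, with $t>0$. Take $\omega=1/2$ and $F=\{|x|\le\varrho,\ |\nu/\gamma-1|\le64t\}$. Then $\gamma(F)\ge1-\eta-t-1/32>1/4$, and we may take $L=128t$. Now (4.2) gives $t\ge c_0\tau$. ∎

### 4.2 Verification in the SDE set-up

Let $\epsilon\to0$. We show that feedback cannot remove the cubic term: with probability tending to one,
$$\|\nabla^3\ell(0)\|\ge cnd^{3/2}.\tag{4.3}$$

For a unit vector $a$, let $G_a\in\mathbb S$ have mean component $a$ and covariance component zero. Let $G_I=\operatorname{diag}(I_d,0)$. On $\mathcal E$,
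$$\frac1n\sum_ia^TA_i^\circ a=\mathcal J[G_a,G_a]\ge14\kappa.\tag{4.4}$$
By (3.4), $\nabla^3\ell_i(0)[G_a,G_a,G_I]=|A_i^\circ a|^2\ge(a^TA_i^\circ a)^2$. This proves (4.3) when $d$ is below any fixed constant.

For large $d$ we use a contraction modelled on the signed triangles of Bubeck et al. (2016). With $E_{jk}=e_je_k^T+e_ke_j^T$, the tensor $\sum_{j,k,l\le d}E_{jk}\otimes E_{kl}\otimes E_{lj}$ is symmetric and has norm at most $8d^{3/2}$. Write $A=A_i^\circ$ and $M=3\xi_i\xi_i^T-A$. By (3.4), the contraction of this tensor with $\nabla^3\ell_i(0)$ is
$$\begin{aligned}\tau_i&=\sum_{j,k,l}\operatorname{tr}(ME_{jk}AE_{kl}AE_{lj})\\&=\operatorname{tr}M\,\{(\operatorname{tr}A)^2+\operatorname{tr}A^2\}+2\operatorname{tr}(MA)\operatorname{tr}A+4\operatorname{tr}(MA^2).\end{aligned}$$
Now $\operatorname{tr}M=2\operatorname{tr}A+6\langle S_i,G_I\rangle$, while $\operatorname{tr}(MA)$ and $\operatorname{tr}(MA^2)$ are at least $-d$. Therefore
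$$\tau_i\ge2(\operatorname{tr}A_i)^3-12d^2|\langle S_i,G_I\rangle|-6d^2.$$
By (2.3) and Chebyshev's inequality, $n^{-1}\sum_i|\langle S_i,G_I\rangle|\le C\sqrt d$ with probability tending to one. With (4.4) and Jensen's inequality, this gives
$$n^{-1}\sum_i\tau_i\ge2(14\kappa d)^3-Cd^{5/2}.$$
Hence (4.3) also holds for $d$ above a constant.

We apply Theorem 4 to the posterior of $x=\sqrt nH$, with $\varrho=\sqrt{n\epsilon}$ and $\mathcal T=n^{-3/2}\nabla^3\ell(0)$. Then $\tau\ge c\delta$ and $\sqrt p/\varrho\to0$. The posterior probability of $|x|>\varrho$ tends to zero by Theorem 1, and the Hessian bound was proved in Section 3.3.

A trilinear form on $\mathbb R^p$ has norm at most $p$ times its operator norm. So Lemma 1(b) and (H3) give, on $\{|x|\le2\varrho\}$,
$$\|\nabla^3f-\mathcal T\|\le C\delta\sqrt\epsilon+Cd^3n^{-3/2}=o(\delta).$$
All the hypotheses thus hold with probability tending to one, for some sequence $\eta\to0$.

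**Theorem 5.** *Assume (H1)–(H3) and $d^2/n\to0$. With probability tending to one,*
$$\inf_\gamma\mathrm{TV}(\Pi_n,\gamma)\ge c\min\{1,\sqrt{d^3/n}\},$$
*where the infimum is over all normal laws for $(\mu,\Sigma)$, however they depend on the data. If $d^3/n\to\infty$, the infimum tends to one in probability.*

Together, Theorems 1, 3 and 5 show that the posterior is consistent and asymptotically normal if and only if $d^3/n\to0$.

## 5 Frequentist coverage of credible regions

Put $f(H)=\ell(H)+\log\{\pi(H)/\pi(0)\}$. The HPD region of level $1-\alpha$ is
$$\mathcal C_{n,\alpha}=\{H:\Pi_n(f>f(H))\le1-\alpha\}.$$
It covers the truth exactly when $\Pi_n(f>0)\le1-\alpha$.

Let $\epsilon\to0$, and let $H^*$ be as in (3.8). Put $\Delta=(n\mathcal I)^{1/2}\hat H$ and $y=(n\mathcal I)^{1/2}(H^*-\hat H)$. Then
$$2f(H^*)=|\Delta|^2-|y|^2+2R(H^*).\tag{5.1}$$
By Theorem 5, $y$ may be far from normal. We show that its length nevertheless has the same limiting behaviour as that of a standard normal vector.

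### 5.1 The sampling distribution of the score

Portnoy (1988) studied the length of the score in exponential families of growing dimension. Here we use the following result.

**Theorem 6** (de Jong, 1987). *Let $h_{kl}=h_{lk}$ be a function of the $k$th and $l$th of $n$ independent variables, with conditional mean zero given either of them. Let $s_n^2=\operatorname{Var}(\sum_{k<l}h_{kl})$. Suppose that the sums, over distinct indices, of $Eh_{kl}^4$, of $Eh_{kl}^2h_{km}^2$ and of $Eh_{kl}h_{lm}h_{mj}h_{jk}$ are all $o(s_n^4)$. Then $s_n^{-1}\sum_{k<l}h_{kl}\to N(0,1)$ in distribution.*

Write $\Delta=\sum_k\Delta_k$, where $\Delta_k=(n\mathcal I)^{-1/2}S_k$. The covariances $\mathcal V_k$ of the $\Delta_k$ sum to $I$ and have operator norm at most $C/n$. By (2.3),
$$\sum_k|\Delta_k|^2=p+O_P(p/\sqrt n)=p+o_P(\sqrt p).$$
For $h_{kl}=2\langle\Delta_k,\Delta_l\rangle$, we have $s_n^2=2p\{1+O(1/n)\}$ and $Eh_{kl}^4\le Cp^2/n^4$. The first two sums in Theorem 6 are thus $O(p^2/n)$. The third is $16\sum\operatorname{tr}(\mathcal V_k\mathcal V_l\mathcal V_m\mathcal V_j)=O(p)$. Hence $(|\Delta|^2-p)/\sqrt{2p}\to N(0,1)$ if $d\to\infty$.

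If $d$ is constant, Lyapunov's theorem gives $\Delta\to N(0,I)$. Let $F_p$ be the $\chi^2_p$ distribution function. Passing to subsequences, in all cases
$$F_p(|\Delta|^2)\to\text{Uniform}(0,1)\quad\text{in distribution}.\tag{5.2}$$

### 5.2 The size of the remainder

**Lemma 3.** *For fixed $t\in[0,3]$, $R(H_t)=O_P(\epsilon d)$.*

*Proof.* Write $H=H_t$. By Lemma 1(d) and (3.6), the terms of degree at least four are $O_P(d^3/n)=O_P(\epsilon^2d)$. By (H3), the log-prior contributes a linear term $O_P(\delta)$ and a remainder $O_P(\epsilon^2d)$. It remains to bound the mean cubic term and the centred quadratic and cubic terms.

*The mean cubic term.* Let $\bar{\mathcal T}=n^{-1}E\nabla^3\ell(0)$. By (2.3), $\|\bar{\mathcal T}\|_{op}\le C$, and so $\|\bar{\mathcal T}\|\le Cp$. In
$$n\bar{\mathcal T}[H,H,H]=n^{-2}\sum_{j,k,l}\bar{\mathcal T}[w_j,w_k,w_l],$$
the terms with distinct indices have total $L^2$ norm at most $Cp/\sqrt n\le C\epsilon d$, by orthogonality. The other terms sum to
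$$3\langle q,H\rangle-2n^{-2}\sum_k\bar{\mathcal T}[w_k,w_k,w_k],\qquad q=\frac1n\sum_k\bar{\mathcal T}[w_k,w_k,\cdot\,].$$
The second expression is $O_P(d^3/n)$. Also $\|Eq\|\le Cd^2$ and $\|q-Eq\|=O_P(d^2/\sqrt n)$. Hence (3.6) gives $\langle q,H\rangle=O_P(\epsilon d)$.

*The centred terms.* Let $F_i$ be either $\tilde{\mathcal J}_i$ or $\nabla^3\ell_i(0)-E\nabla^3\ell_i(0)$. Write $F_i[G]$ for its value when all arguments equal $G$. By (3.4), the multilinear form $F_i$ is bounded by $C(|z_i|^2+d)$ times the product of the operator norms of its arguments.

For $i,j\notin\mathcal K$, where $i=j$ is allowed, we claim that
$$\|F_i[H^{\mathcal K}]\|_{L^2}\le\frac{C\epsilon d}{\sqrt n},\qquad\|F_i[H^{\mathcal K}+w_j/n]-F_i[H^{\mathcal K}]\|_{L^2}\le\frac{C\epsilon d}n.\tag{5.3}$$
The first bound follows from (3.6) and Hölder's inequality. In the cubic case, the same tools bound the difference by $Cd\cdot(d/n)\cdot(d/n)=C\epsilon^2d/n$. In the quadratic case the difference is
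$$\frac2n\langle\tilde{\mathcal J}_iw_j,H^{\mathcal K}\rangle+\frac1{n^2}\tilde{\mathcal J}_i[w_j,w_j].$$
Since $H^{\mathcal K}$ is independent of $\tilde{\mathcal J}_iw_j$, (3.2) and (3.6) bound these terms by $Cd^2/n^{3/2}$ and $Cd^3/n^2$. This proves (5.3).

Let $H^{(i)}$ and $H^{(ij)}$ be $H$ with the indicated summands removed. By (5.3), replacing $\sum_iF_i[H]$ by $\sum_iF_i[H^{(i)}]$ costs $C\epsilon d$ in $L^2$. Each $F_i$ is centred, so for $i\ne j$,
$$E\,F_i[H^{(i)}]F_j[H^{(j)}]=E\big(F_i[H^{(i)}]-F_i[H^{(ij)}]\big)\big(F_j[H^{(j)}]-F_j[H^{(ij)}]\big).$$
Applying (5.3) once more gives $E(\sum_iF_i[H^{(i)}])^2\le C(\epsilon d)^2$. ∎

### 5.3 Verification of coverage

Put $g(t)=R(\hat H+t(H^*-\hat H))$ for $0\le t\le3$. With probability tending to one, this segment and the points $H_t$ lie in $\mathcal B$, where $\|\nabla^2R\|_{op}\le Cn$. By (3.7) and (3.8), for each fixed $t$,
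$$|g(t)-R(H_t)|\le3\|\nabla R(H_t)\|\,\|H^*-H_1\|+Cn\|H^*-H_1\|^2=O_P(d^3/n).$$
By Lemma 3, $g(t)=O_P(\epsilon d)$ for $t=0,1,2,3$.

Split $g$ into two parts. The first is a polynomial of degree at most three in $t$, which collects the Taylor terms of the likelihood up to degree three and the linear term of $\log\pi$. By Lemma 1(d), (H3) and the bounds following (3.8), the second part and its derivative are $O_P(d^3/n)$, uniformly in $t$. A cubic polynomial is controlled by its values at four points. Therefore
$$R(H^*)=O_P(\epsilon d),\qquad\sup_{0\le t\le3}|g'(t)|=O_P(\epsilon d).\tag{5.4}$$

Suppose that $d\to\infty$. By (3.8),
$$|y|=|(n\mathcal I)^{1/2}Z|+O_P(\delta)=\sqrt p\{1+o_P(1)\}.$$
Given the data, call a unit vector $u$ *good* if the function
$$s\mapsto R\big(\hat H+s(n\mathcal I)^{-1/2}u\big),\qquad0\le s\le2\sqrt p,$$
has its argument in $\mathcal B$ and its derivative bounded by $\sqrt\epsilon$. By (5.4), with probability tending to one, $y/|y|$ is good and $|y|\le2\sqrt p$.

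Condition on the data, on a good direction, and on $|y|\le2\sqrt p$. In polar coordinates, $|y|$ then has density proportional to
$$s^{p-1}e^{-s^2/2}e^{h(s)},\qquad0\le s\le2\sqrt p,\quad\text{where }|h(s)|\le\sqrt\epsilon\,|s-\sqrt p|.$$
The variables $\chi_p-\sqrt p$ are uniformly sub-Gaussian, so this law is within $o(1)$ of $\chi_p$ in total variation, uniformly over good directions. Thus the posterior law of $|y|^2$ is within $o_P(1)$ of $\chi_p^2$. If $d$ is bounded, the same conclusion follows from Theorem 3.

Finally, $R(H^*)=o_P(\sqrt p)$ by (5.4), and the $\chi_p^2$ density is at most $C/\sqrt p$ for $p\ge2$. So (5.1) gives
$$\Pi_n(f>0)=F_p(|\Delta|^2)+o_P(1).$$
Combining this with (5.2) proves the result.

**Theorem 7.** *Assume (H1)–(H3) and $d^2/n\to0$. For every $\alpha\in(0,1)$,*
$$P(\theta_0\in\mathcal C_{n,\alpha})\to1-\alpha.$$
*Thus HPD regions have asymptotically exact coverage whenever the posterior is consistent, including the range in which it is asymptotically singular to every normal law.*

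## 6 Summary and discussion

Consistency and asymptotic normality hold together for a scalar random effect, but they separate in high dimension. Normality is lost at $d\asymp n^{1/3}$. Consistency and the calibration of HPD regions last as long as $d=o(n^{1/2})$. Feedback changes neither threshold, and the results hold along every sequence of true parameters satisfying the assumptions. In the intermediate range, no choice of mean and covariance makes a Laplace or Gaussian variational approximation accurate in total variation.

The results have limits. Theorem 5 concerns the coordinates $(\mu,\Sigma)$ and does not exclude a better nonlinear parametrization. Theorem 7 concerns joint regions, not intervals for individual functionals. When $d^2/n\not\to0$, we prove only inconsistency in Hilbert–Schmidt norm, and weaker norms remain open. We have not treated discrete observation, and we have not verified (H2) for a single scalar equation whose drift has a growing number of basis functions.

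# Supplementary Material

## S-1 Examples satisfying the identifiability condition

In both examples we show that, for a fixed fraction of the individuals,
$$\rho_i(H)^{-4}\ge1+c\,\frac{\|H\|^2}{1+\|H\|}.\tag{S.1}$$
The right side is at least $(1+\|H\|^2)^{c'}$ for some $c'>0$, so (H2) follows. Constants now depend on the bounds stated in each example.

### S-1.1 Example 1: interacting systems

Assume (H1). Suppose that, for a fixed fraction of the individuals, there are times $0<t_i\le T_i$ with
$$t_i\,\Gamma_i(t,x)\succeq\kappa_1\Sigma_0^{-1}\qquad\text{for all }t\le t_i\text{ and all }x.$$
The coefficients are otherwise arbitrary, and $\Omega$ may be the whole parameter space. This includes Brownian motion with random drift and systems with nonlinear interaction between all coordinates.

Let $U_i(t)$ be $U_i$ computed on $[0,t]$. Under $Q_{i,\varphi}$,
$$t_i^{-1}\int_0^{t_i}\Gamma_i^{-1}dU_i(t)=\varphi+M,$$
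where $M$ is the terminal value of a continuous martingale with observable bracket $\langle M\rangle\preceq\Sigma_0/\kappa_1$. Given the path, add a centred normal vector with covariance $\Sigma_0/\kappa_1-\langle M\rangle$. The complex exponential martingale of $M$ is bounded and has mean one. Computing the characteristic function shows that the result is exactly $N(\varphi,\Sigma_0/\kappa_1)$. Marginally it is $N(\mu,\Sigma+\Sigma_0/\kappa_1)$.

Randomization cannot decrease the affinity. Put $\beta=\kappa_1/(1+\kappa_1)$, and let $\lambda_j$ be the eigenvalues of $\beta(\Lambda-I)$. The formula for the affinity of two normal laws gives
$$\rho_i(H)^{-4}\ge\prod_j\Big\{1+\frac{\lambda_j^2}{4(1+\lambda_j)}\Big\}\exp\big[\beta a^T\{2I+\beta(\Lambda-I)\}^{-1}a\big].$$
This implies (S.1).

### S-1.2 Example 2: scalar equations with correlated random effects

Let each individual have $d$ coordinates, each following the equation of Maitra and Bhattacharya (2015):
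$$dX^j=\phi^jb(X^j)\,dt+\sigma(X^j)\,dW^j,\qquad j=1,\ldots,d.$$
Here $b$ and $\sigma>0$ are $C^1$ with linear growth, so (H1) holds. Suppose that $T_i\ge T>0$, and that all starting values lie in a compact set on which $b\ne0$. Suppose that $\max_j|\mu_j|$ and $\|\Sigma\|_{op}$ are bounded on $\Omega$, and that $\|\Sigma_0^{-1}\|_{op}$ is bounded. This includes Ornstein–Uhlenbeck processes with correlated random rates.

Consider one coordinate, started at $x$, with random effect $\varphi$. Choose a constant $\eta>0$ such that $|b|\ge c$ within distance $\eta$ of the compact set. Put
$$h_t=(T-t)\{\eta^2-(X_t-x)^2\}.$$
Let $\zeta$ be the first time at which $h$ vanishes or $\int_0^th_s^{-2}ds=1$.

By Itô's formula, before $\zeta$ the process $\log h$ has drift at most $C(1+|\varphi|)h^{-2}$ in absolute value, and quadratic variation rate at most $Ch^{-2}$. Its total drift is thus at most $C(1+|\varphi|)$, and its total bracket at most $C$. Hence $h_\zeta>0$ and $\int_0^\zeta h^{-2}dt=1$. Moreover, $\sup_{t\le\zeta}h_t^{-q}$ has mean at most $C_qe^{C_q|\varphi|}$. Define
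$$Y=\int_0^\zeta\frac{dX}{h^2b(X)},\qquad N=\int_0^\zeta\frac{\sigma^2(X)}{h^4b^2(X)}\,dt.$$
Given $\varphi$, the variables $e=Y-\varphi$ and $e^2-N$ are centred, and $e^4+N^2$ has mean at most $Ce^{C|\varphi|}$.

Do this in every coordinate, and put $m=\mu-\mu_0$. The statistic $u^T(Y-\mu_0)$ has mean $u^Tm$ and variance at most $C|u|^2$. For symmetric $G$, consider
$$\begin{aligned}(Y-\mu_0)^TG(Y-\mu_0)-\sum_jG_{jj}N_j={}&(\phi-\mu_0)^TG(\phi-\mu_0)+2e^TG(\phi-\mu_0)\\&+\sum_{j\ne k}G_{jk}e_je_k+\sum_jG_{jj}(e_j^2-N_j).\end{aligned}$$
Its mean is $\operatorname{tr}\{G(\Sigma+mm^T)\}$. The coordinates are independent given $\phi$, so each of the four terms has variance at most $C(1+|m|^2)\|G\|^2$, uniformly on $\Omega$.

If a statistic has means differing by $s$, and variances at most $v$, under two laws with affinity $\rho$, then $\rho^{-2}\ge1+s^2/(4v)$ (Nishiyama, 2020). Taking $u=m$ and $G=\Sigma-\Sigma_0+mm^T$ gives
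$$\rho_i(H)^{-2}\ge1+c\max\Big\{|m|^2,\ \frac{\|\Sigma-\Sigma_0+mm^T\|^2}{1+|m|^2}\Big\}.$$
Since $\|H\|^2\asymp|m|^2+\|\Sigma-\Sigma_0\|^2$, this implies (S.1), on distinguishing whether or not $|m|^2\ge\|\Sigma-\Sigma_0\|/2$.

## S-2 Priors satisfying the conditions

The supplement of Maitra and Bhattacharya (2015) discusses a normal prior for $\mu$ together with an inverse Wishart prior for $\Sigma$. Take these independent, and restrict them to $\Omega$ if necessary. Suppose that:

- $\Sigma_0$ and the prior covariance of $\mu$ have eigenvalues in $[1/C,C]$;
- the prior mean of $\mu$ is within $Cd$ of $\mu_0$;
- the inverse Wishart law has between $d$ and $Cd$ degrees of freedom, and its scale matrix has eigenvalues in $[1/C,Cd]$.

The local bounds in (H3) follow by differentiating $\log\det\Lambda$ and $\Lambda^{-1}$. For the global bound, let $\lambda_j$ be the eigenvalues of $\Lambda$. For some $0<m\le Cd$,
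$$\log\frac{\pi(H)}{\pi(0)(\det\Lambda)^{(d+2)/2}}\le Cd^2+\sum_j\big(-m\log\lambda_j-c/\lambda_j\big).$$
A summand is at most $Cd$ if $\lambda_j\ge1/2$, and at most $Cd\log(2d)$ otherwise. If $k$ eigenvalues lie below $1/2$, then $\|H\|\ge\sqrt k/2$, and $k\log(2d)\le Cd\log(2+\sqrt k/2)$ because $k\le d$. The right side above is therefore at most $Cd^2\log(2+\|H\|)$, which proves (H3).
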